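\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Sg}{\mathsf{S}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\title[Gaussian Free Fields and exchangeable matrices]{Characterization of Gaussian Free Fields via Exchangeable Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Raposo showed that the corners of Wigner matrices produce Gaussian Free Fields whose first two Fourier modes are rescaled. We prove converse statements for random matrices that are invariant under simultaneous permutations of rows and columns and whose norm has bounded moments. For normalized real symmetric matrices, every Gaussian limit of the height function turns into one of Raposo's fields when it is magnified near the smallest corners. These fields are therefore the only scale invariant Gaussian limits. In the complex Hermitian case the complete list is obtained by also multiplying the variance of each mode $k\geq3$ by $1+\tr\Theta^k$, for a Hermitian kernel with $|\Theta|\leq1$. We then consider real symmetric matrices with any nondegenerate compactly supported limiting spectrum. If the first two spectral moments of the corners of every polynomial in the matrix are asymptotically Gaussian, then the height function converges to a Gaussian Free Field altered in three explicit components. An example shows that the polynomials cannot be omitted. All limits are in the sense of moments, with polynomial test functions.
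\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}
\subsection{Overview}
The eigenvalues of the nested corners of a random matrix form a random surface. For the classical ensembles its fluctuations are given by the Gaussian Free Field (GFF) \cite{Bo,BoG}. Conditioned and noisy versions of this field were recently found in random tableaux and tilings \cite{Ra25,BPZ}. Raposo \cite{Ra26} placed them in one family $\mathfrak C_{a,b}$, in which the first two Fourier modes of the GFF are rescaled, and realized the family with Wigner matrices. He proposed random matrices as a source of further relatives of the GFF.

This paper asks which Gaussian fields can be obtained in this way, and why exactly two modes are free. We drop independence and keep only the symmetry which says that the order of the rows does not matter. We assume that a Gaussian limit exists, and we deduce its covariance.

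Central limit theorems in the direct direction are known for independent entries \cite{Bo,MMPS,Ma}, for ensembles invariant under a classical group \cite{MSS,MP}, and for certain products of signed permutations with the Fourier matrix \cite{VB}. For general ensembles with permutation symmetry, much is known about limiting spectral distributions and concentration \cite{CL,AF,ACDGM,Ku}. We are not aware of an earlier result that derives the covariance of the height function from the existence of a Gaussian limit.

\begin{definition}\label{DefModel}
An exchangeable ensemble is a sequence of $n\times n$ random Hermitian matrices $M$, with $n\to\infty$ along some set of integers, such that $(M_{\pi(i)\pi(j)})$ has the law of $M$ for every permutation $\pi$, and $\sup_n\E\|M\|^p<\infty$ for every $p$. It is real if the entries are real. It is normalized if $\E M_{11}=0$ and $n\E|M_{12}|^2\to1$.
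\end{definition}

\begin{example}
The Wigner matrices of \cite{Ra26}, divided by $\sqrt n$, form a normalized exchangeable ensemble. Bounded orthogonally invariant ensembles are exchangeable. So is any bounded sequence of deterministic Hermitian matrices after the rows and columns are put in a common uniformly random order. If $M$ is exchangeable, then so is $f(M)$ for every real polynomial $f$.
\end{example}

For $S\subset[n]=\{1,\dots,n\}$ let $M_S$ be the corresponding principal submatrix, and set
\[
X_k(S):=\tr M_S^k-\E\tr M_S^k .
\]
We write $[tn]$ for $\{1,\dots,\lfloor tn\rfloor\}$. The height function $\textup H(x,t)$, $0<t\leq1$, counts the eigenvalues of $M_{[tn]}$ in $(-\infty,x]$. Integration by parts gives $\int x^{k-1}(\textup H-\E\textup H)(x,t)\,dx=-X_k([tn])/k$.

\begin{definition}\label{DefGaussian}
The ensemble is Gaussian up to order $K$ if the variables $X_k([tn])$, for $k\leq K$ and $0<t\leq1$, converge jointly in the sense of moments to a possibly degenerate Gaussian process $\mathcal X_k(t)$. If this holds for every $K$, we say that the ensemble has the Gaussian limit $\mathfrak H=\lim\sqrt\pi(\textup H-\E\textup H)$. This generalized field is defined by $\int x^{k-1}\mathfrak H(x,t)\,dx=-\sqrt\pi\,\mathcal X_k(t)/k$.
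\end{definition}

Let $\sigma=(\sigma_k)_{k\geq1}$ be nonnegative numbers and let $\beta_k$ be independent Brownian motions. The GFF with multipliers $\sigma$ is the field on the upper half plane $\HH$ given by
\[
\mathfrak F_\sigma(\sqrt t e^{i\theta})=-\sum_{k\geq1}\sqrt{\frac{\sigma_k}{\pi kt^k}}\,\beta_k(t^k)\sin(k\theta).
\]
Putting $x=2\sqrt t\cos\theta$, we regard it as a field on $\{x^2<4t\}$. The binomial expansion of $(2\cos\theta)^k$ shows that its moments, in the notation of Definition \ref{DefGaussian}, are
\begin{equation}\label{EqMoments}
\mathcal X_k(t)=\sum_{r\geq1,\ j\geq0,\ r+2j=k}\binom kj t^j\sqrt{r\sigma_r}\,\beta_r(t^r).
\end{equation}
The choice $\sigma_k\equiv1$ is the GFF $\mathfrak G$ with kernel $-\frac1{2\pi}\ln\big|\frac{z-w}{z-\bar w}\big|$. Raposo's field $\mathfrak C_{a,b}$ corresponds to $\sigma=(a,b-1,1,1,\dots)$. Its real symmetric counterpart, which we denote $\mathfrak C^{\R}_{a,b}$, corresponds to $\sigma=(a,b-1,2,2,\dots)$, so that $\mathfrak C^{\R}_{a,b}=\sqrt2\,\mathfrak C_{a/2,(b+1)/2}$.

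To magnify a field near the smallest corners, set $\mathfrak H^\varepsilon(x,t):=\mathfrak H(\sqrt\varepsilon x,\varepsilon t)$. This replaces $\mathcal X_k(t)$ by $\varepsilon^{-k/2}\mathcal X_k(\varepsilon t)$. We write $\circ$ for the entrywise product of matrices.

\begin{theorem}\label{TheoremZoom}
Let $M$ be a normalized exchangeable ensemble with a Gaussian limit $\mathfrak H$. Then the limits
\[
a=\lim n\E M_{11}^2,\qquad b=\lim n^2\E|M_{12}|^4,\qquad \sigma_k=1+\lim\E\tr(M\circ M)^k\quad(k\geq3)
\]
exist and are finite. With $\sigma_1=a$ and $\sigma_2=b-1$, the moments of $\mathfrak H^\varepsilon$ converge jointly in law to those of $\mathfrak F_\sigma$ as $\varepsilon\to0$. If $M$ is real, then $\mathfrak F_\sigma=\mathfrak C^{\R}_{a,b}$.
\end{theorem}

No hypothesis is made on the limiting spectrum, on the eigenvectors or on the dependence between entries. Even the bound on the fourth moment is a conclusion.

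We call $\mathfrak H$ scale invariant if $\mathfrak H^\varepsilon$ and $\mathfrak H$ have the same law on $0<t\leq1$ for all $0<\varepsilon<1$. Every $\mathfrak F_\sigma$ is scale invariant. So is every Gaussian limit for which the matrices $\sqrt nM$ are the corners of a single infinite array, see Section \ref{SecList}.

\begin{theorem}\label{TheoremList}
The scale invariant Gaussian limits of normalized exchangeable ensembles are exactly the following.
\begin{enumerate}
\item For real ensembles, the fields $\mathfrak C^{\R}_{a,b}$ with $a\geq0$ and $b\geq1$.
\item For complex ensembles, the fields $\mathfrak F_\sigma$ with $\sigma_1,\sigma_2\geq0$ and
\[
\sigma_k=1+\int_{[0,1]^k}\Theta(y_1,y_2)\Theta(y_2,y_3)\cdots\Theta(y_k,y_1)\,dy\qquad(k\geq3),
\]
where $\Theta:[0,1]^2\to\C$ is measurable, $\Theta(y,x)=\overline{\Theta(x,y)}$ and $|\Theta|\leq1$.
\end{enumerate}
Each field in these lists arises from an infinite array with bounded entries.
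\end{theorem}

In item (2) we have $\sigma_k=1+\sum_j\lambda_j^k$, where the eigenvalues $\lambda_j$ of $\Theta$ are real and $\sum\lambda_j^2\leq1$. Thus no even mode $k\geq4$ can be conditioned, even partially. If a single such mode has $\sigma_k=1$, then the field is $\mathfrak C_{a,b}$. In particular, the fields $\mathfrak C_{a,b}$ are the only ones in the list that rescale finitely many modes of $\mathfrak G$. A constant $\Theta$ gives the known dependence of Wigner fluctuations on $\E M_{12}^2$ \cite{MMPS}.

Our next result describes the whole field, without magnification, for an arbitrary spectrum. Let $\mu$ be a compactly supported probability measure on $\R$ that is not a point mass. Define
\begin{gather*}
F(z)=\Big(\int\frac{\mu(dx)}{z-x}\Big)^{-1},\qquad x_t(z)=z-(1-t)F(z),\\
v(t)=\frac{1-t}t,\qquad\kappa(z,w)=\frac{F(z)-F(w)}{z-w}-1.
\end{gather*}
For $x\in\R$ and $0<t<1$, the equation $x_t(z)=x$ has at most one root $z=\Omega(x,t)$ in $\HH$. The map $\Omega$ is a bijection from the region where the root exists onto $\HH$. It is the matrix analogue of the complex structure used for lozenge tilings in \cite{BuG}. We pull $\mathfrak G$ back by $\Omega$ and extend it by zero. The moments of any field $\mathfrak H$ are encoded, in a triangular way, by the formal series in $1/z$
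\[
\widehat{\mathfrak H}_t(z):=\frac1{\sqrt\pi}\int\frac{\mathfrak H(x,t)}{x_t(z)-x}\,dx .
\]

\begin{definition}
A centered Gaussian field $\mathfrak E$ is a component of order $k\geq0$, with kernel $C$, if $\Cov\big(\widehat{\mathfrak E}_s(z),\widehat{\mathfrak E}_t(w)\big)=v(t)^kC(z,w)$ for all $0<s\leq t\leq1$.
\end{definition}

Lemma \ref{LemmaGFF} shows that $\mathfrak G=\sum_{k\geq1}\mathfrak G_k$ in law, where the $\mathfrak G_k$ are independent components of order $k$ with kernels $\kappa^k/k$. Hence $\sum_{k\geq3}\mathfrak G_k$ is the GFF conditioned on $\mathfrak G_1=\mathfrak G_2=0$. A component of order $0$ is determined by its values at $t=1$, and plays the role of a random boundary condition.

\begin{theorem}\label{TheoremGlobal}
Let $M$ be a real exchangeable ensemble with $\frac1n\E\tr M^k\to\int x^kd\mu$ for all $k$, where $\mu$ is as above. Suppose that $f(M)$ is Gaussian up to order $2$ for every real polynomial $f$. Then $M$ has the Gaussian limit
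\begin{equation}\label{EqGlobal}
\mathfrak H=\mathfrak E_0+\mathfrak E_1+\mathfrak E_2+\sqrt2\sum_{k\geq3}\mathfrak G_k,
\end{equation}
where all terms are independent and $\mathfrak E_k$ is a component of order $k$, with the kernel $C_k$ given in \eqref{EqKernels}.
\end{theorem}

The hypothesis concerns only the trace and the Hilbert--Schmidt norm of the corners of $f(M)$. The Gaussianity of all higher moments is part of the conclusion.

\begin{example}\label{ExampleConference}
Let $M$ be real and exchangeable, with $M^2=\Id$ and $\tr M=0$. Every $f(M)$ is affine in $M$, so it suffices that $M$ be Gaussian up to order $2$. Here $F(z)=z-1/z$ and $\Omega(x,t)=\big(x+i\sqrt{4t(1-t)-x^2}\big)/2t$. By \eqref{EqKk}, $\mathfrak G_k$ is the $k$th Fourier mode of $\mathfrak G$. By \eqref{EqKernels}, $\mathfrak H$ is then exactly the pullback of $\mathfrak C^{\R}_{a,b}$ to the ellipse $x^2<4t(1-t)$. For a symmetric conference matrix in random order, divided by $\sqrt{n-1}$, we have $X_1=X_2=0$. The hypothesis holds trivially and the limit is the twice conditioned field $\sqrt2\,\mathfrak C_{0,1}$. The limiting spectrum in this example was conjectured in \cite{HZG} and established in \cite{MMP}.
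\end{example}

In general the polynomials in Theorem \ref{TheoremGlobal} are needed.

\begin{proposition}\label{PropExample}
There is a real exchangeable ensemble, with spectral measure uniform on $\{\pm1,\pm3\}$, that has a Gaussian limit which is not of the form \eqref{EqGlobal}.
\end{proposition}

The proofs rest on one observation. By exchangeability, a corner is a random sample of rows, so $X_k$ is a polynomial in the indicators of the sampled rows. Coordinates with a large influence on this polynomial produce jumps in $t$. Inhomogeneities in the matrix $(|M_{ij}|^2)$ produce chi-square tails. A Gaussian limit excludes both, and this is enough to evaluate the sums over graphs that determine the covariance. Section \ref{SecZoom} develops these tools and proves Theorem \ref{TheoremZoom}. Theorem \ref{TheoremList} follows by a compactness argument and a construction. For Theorem \ref{TheoremGlobal} we combine the same tools with a determinant identity, which is a finite dimensional form of subordination in free probability.

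\section{Proof of Theorem \ref{TheoremZoom}}\label{SecZoom}

For a sequence of random variables, $O(1)$ means bounded in every $L^p$, and $o(1)$ means tending to zero in every $L^p$, $p<\infty$. An $O(1)$ sequence that tends to zero in probability is $o(1)$. A sequence of random $n\times n$ matrices $B$ is \emph{spread} if $\|B\|=O(1)$ and $\max_{i,j}|B_{ij}|=o(1)$. It is \emph{admissible} if moreover
\[
\sum_i|B_{ii}|^2+\sum_{i,j}|B_{ij}|^4=O(1).
\]
We write $\tau=\frac1n\tr$, and $P$ for the matrix with all entries $1/n$. Let $\mathcal A$ be the set of sequences $f(M)-\E\tau(f(M))\Id$, where $f$ is a real polynomial of fixed degree with bounded deterministic coefficients, which may depend on $n$.

\subsection{Sums over graphs}
Let $\Gamma=(V,E)$ be a fixed directed multigraph, with a matrix $B^e$ on each edge $e=(e^-,e^+)$. A loop adds two to the degree of its vertex. Put
\[
\Sg(\Gamma)=\sum_{i:V\to[n]}\ \prod_{e\in E}B^e_{i(e^-)i(e^+)},
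\]
and let $|\Sg|(\Gamma)$ be the sum of the absolute values of the terms. To double a graph is to replace each edge by two. Thus the doubled cycles of lengths one and two are a vertex with two loops and a quadruple edge. Item (2) below is a weighted version of the counting argument for quasirandom graphs \cite{CGW}.

\begin{lemma}\label{LemmaGraph}
Suppose that all $B^e$ are admissible.
\begin{enumerate}
\item Suppose that each vertex can be assigned two incident edges, with no edge assigned twice. Then $|\Sg|(\Gamma)=O(1)$, and the noninjective labelings contribute $o(1)$ to it. If also $|E|>2|V|$, then $|\Sg|(\Gamma)=o(1)$. Such an assignment exists if all degrees are even and at least $4$.
\item If $\Gamma$ is connected and $4$-regular, then $\Sg(\Gamma)=o(1)$ unless $\Gamma$ is a doubled cycle, or a doubled path with one loop at each end.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Color the two edges of each vertex red and blue, and bound each remaining edge by $\max|B^e_{ij}|=o(1)$. By Cauchy--Schwarz it suffices to bound the sum over one color, with weights $|B^e_{ij}|^2$. Each component of one color is a cycle with trees attached. Summing over a leaf costs at most $\|B^e\|^2$. A loop gives $\sum|B^e_{ii}|^2$. A longer cycle gives at most the product of the Hilbert--Schmidt norms of the matrices $(|B^e_{ij}|^2)$. All of these are $O(1)$. Identifying two vertices leaves unassigned edges, which proves the claim on noninjective labelings. The last claim follows by taking an Eulerian orientation.

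(2) Call an edge simple if it is the only edge between two distinct vertices. A triple edge forces a simple one. So if there is no simple edge, all multiplicities between distinct vertices are even, and $\Gamma$ is one of the listed graphs. Suppose then that $e_0$ is simple, with ends $u,u'$. Since degrees are even, $|V|\geq3$. Define
\[
r_i^4=\sum_e\Big(|B^e_{ii}|^2+\sum_j\big(|B^e_{ij}|^4+|B^e_{ji}|^4\big)\Big).
\]
Then $\sum r_i^4=O(1)$ and $\max r_i=o(1)$. Labels with $r_i=0$ do not contribute. For $L\geq1$, call an entry large if $|B^e_{ij}|>Lr_ir_j$.

Fix an edge $e$ that is not a loop. Order the vertices so that the last one is not on $e$ and every other vertex has a later neighbor. If an edge has label $i$ at its earlier end, write the modulus of its entry as a product of $r_i$ and a quotient. Give the factor $r_i$ to the earlier end and the quotient to the later end. Bound a loop by $r_i\cdot r_i$. Each vertex now has four factors. Each factor has $\ell^4$ norm $O(1)$ in the label of that vertex, uniformly in the earlier labels. Suppose that the entry on $e$ is large and that $j$ is the label of its later end. That end has a factor $r_j$, which is at most $1/L$ times the quotient belonging to $e$. H\"older's inequality, applied from the last vertex to the first, bounds the contribution of these labelings by $O(1)/L$.

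At a cost $O(1)/L$ we may therefore replace the large entries by zero on all edges other than $e_0$ and the loops. Now fix the labels outside $u,u'$. As $e_0$ is simple, the remaining sum is a bilinear form in $B^{e_0}$. Its modulus is at most
\[
L^{|E|}\,\|B^{e_0}\|\sum_ir_i^6\prod_{w\neq u,u'}r_{i(w)}^4 .
\]
Hence $|\Sg(\Gamma)|\leq O(1)/L+L^{|E|}o(1)$. Let $n\to\infty$ and then $L\to\infty$.
\end{proof}

Next we fix the labels of some vertices, called pinned, and sum only over the others, called free. Denote this sum by $\mathsf R(\Gamma)$. A \emph{doubled forest} is a graph obtained from the pinned vertices, with no edges, by repeatedly attaching a new free vertex by a double edge. Item (1) below is a pinned form of the bound in \cite{MS}. The removal of vertices of degree two is familiar from \cite{MMP,WZF}, and summation along two spanning trees from \cite{YYY}.

\begin{lemma}\label{LemmaPinned}
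Suppose that every free vertex has even degree and is joined by a path to a pinned vertex.
\begin{enumerate}
\item We have $|\mathsf R(\Gamma)|\leq\prod_e\|B^e\|$.
\item Suppose that all elements of $\mathcal A$ are spread, that all $B^e\in\mathcal A$, and that each free vertex has equal indegree and outdegree. Suppose that $\Gamma$ has at least twice as many edges as free vertices, and is not a doubled forest. Then the maximum of $|\mathsf R(\Gamma)|$ over distinct pinned labels is $o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the theorem of Tutte and Nash-Williams \cite{Tu,NW}, a multigraph has two edge-disjoint spanning trees if every partition of its vertices into $p$ parts is crossed by at least $2(p-1)$ edges. Given two such trees, fix the label of one vertex. Cauchy--Schwarz and summation over leaves bound the sum of absolute values over the other labels by
\begin{equation}\label{EqTrees}
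\prod_{e\text{ in the trees}}\|B^e\|\prod_{\text{other }e}\max_{i,j}|B^e_{ij}|.
\end{equation}

We argue by induction on the number of free vertices. If there are none, both claims are clear. Otherwise, the number of edges between a nonempty set of free vertices and its complement is even and positive. Suppose first that it is always at least $4$. Regard the pinned vertices as one vertex. A partition into $p\geq2$ parts is then crossed by at least $2p$ edges. So there are two disjoint spanning trees and a further edge, and \eqref{EqTrees} gives both claims.

Otherwise let $U$ be a minimal set of free vertices with exactly two boundary edges. Let these edges carry $B^1,B^2$ and meet $U$ at $u,u'$. Let $K_{ij}$ be the sum, over labelings of $U$ with labels $i$ at $u$ and $j$ at $u'$, of the product over the edges inside $U$. By minimality, a partition of $U$ into $p\geq2$ parts is crossed by at least $2p-1$ edges. So \eqref{EqTrees} bounds all absolute row and column sums of $K$, and hence $\|K\|$. Replace $U$ and its boundary edges by one edge carrying $B^1KB^2$, with transposes as the orientations require. This proves (1) by induction.

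In the setting of (2), there is an edge inside $U$ and outside the two trees, unless $U$ is one vertex without loops. If there is such an edge, then $\|K\|=o(1)$ and (1) finishes the proof. If not, the new edge carries $B^1B^2=B+c\,\Id$, with $B\in\mathcal A$ and $c$ bounded. The term $B$ gives a graph with one edge and one free vertex fewer. It has strictly more than twice as many edges as free vertices, so it contributes $o(1)$ by induction. The term $c\,\Id$ vanishes if the new edge joins two distinct pinned vertices. If it joins any other two distinct vertices, it merges them. In total this removes two edges and two free vertices, so the contribution is again $o(1)$. Finally, if the new edge is a loop, we have removed a leaf attached by a double edge. The remaining graph is not a doubled forest, and induction applies.
\end{proof}

\subsection{Random sets of rows}
Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$, independent of all matrices. Write $\E_U$ for the expectation over them, and set
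\[
S_t=\{i:U_i\leq t\},\qquad d_i(t)=t^{-1}\mathbf 1_{i\in S_t}-1,\qquad D_t=\operatorname{diag}(d(t)).
\]
Then $\E\, d_i(s)d_j(t)=\delta_{ij}v(t)$ for $s\leq t$. Let $\gamma(t)\in\R^n$ be a centered Gaussian process with the same covariance. For a Hermitian matrix $B$ put $W=(|B_{ij}|^2)$, $q=(B_{ii})_i$ and $T_k(t,B)=\tr(D_tB)^k$. With $\gamma=\gamma(t)$ and $v=v(t)$, define
\begin{equation}\label{EqQ}
Q_{2r}(t,B)=r\,v^{r-1}\gamma^{\mathsf T}W^r\gamma,\qquad Q_{2r+1}(t,B)=(2r+1)\,v^r\gamma^{\mathsf T}W^rq .
\end{equation}
Given the matrices, let $N_k(t,B)$ be centered jointly Gaussian variables independent of $\gamma$, with $N_1=N_2=0$ and, for $k,k'\geq3$ and $s\leq t$,
\begin{equation}\label{EqN}
\Cov\big(N_k(s,B),N_{k'}(t,B')\big)=\delta_{kk'}\,k\,v(t)^k\big[\tr(B\circ B')^k+\tr(B\circ\overline{B'})^k\big].
\end{equation}
This is a covariance, because the bracket is twice the inner product of the tensor $\Re(B_{i_1i_2}\cdots B_{i_ki_1})$ with the same tensor for $B'$.

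\begin{lemma}\label{LemmaCumulants}
Take finitely many triples $(k,t,B)$, where $B$ is admissible and Hermitian and $t$ converges to a point of $(0,1)$. Given the matrices, the joint cumulants of order $p\geq2$ of the variables $T_k(t,B)$ are $O(1)$. They differ by $o(1)$ from those of the variables $Q_k(t,B)+N_k(t,B)$. If $k\geq3$ and the sum defining $T_k$ is restricted to distinct indices, then its conditional cumulants of order $p\geq3$ are $o(1)$.
\end{lemma}

\begin{proof}
Draw a directed cycle of length $k$ for each of the $p$ traces. The formula for cumulants of products expresses the joint cumulant as $\sum_\pi c_\pi\Sg(\Gamma_\pi)$. Here $\pi$ runs over the partitions of the vertices whose quotient graph $\Gamma_\pi$ is connected. The number $c_\pi$ is the product, over the blocks, of the joint cumulants of the corresponding variables $d_1(t)$. It vanishes if $\pi$ has a singleton. By Lemma \ref{LemmaGraph}, every other term is $O(1)$. It is $o(1)$ unless $\pi$ is a pairing and $\Gamma_\pi$ is a doubled cycle or a doubled path with end loops.

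In these graphs the $p$ cycles become closed trails that partition the edges. On a doubled cycle of length at least $3$, the number of edges that a trail takes from each double edge has constant parity. If it is odd for some trail, then $p=2$ and $\pi$ identifies two $k$-cycles by one of $k$ rotations or $k$ reflections. These pairings give \eqref{EqN}.

In every other case, each trail runs along a path and back, with possibly a loop at one end. The pairs of $\pi$ inside its cycle are then the two-point orbits of a reflection that fixes a vertex. The fixed vertices are paired with fixed vertices of other cycles. A cycle of length $2r$ has $r$ such reflections, each with $r-1$ internal pairs and two fixed vertices. A cycle of length $2r+1$ has $2r+1$ such reflections, each with $r$ internal pairs and one fixed vertex. Summing over the labels of the internal pairs gives the coefficients of the forms \eqref{EqQ}. The sum over connected pairings of the fixed vertices is Wick's formula for the joint cumulant of these forms.

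If the indices in each trace are distinct, no block of $\pi$ contains two vertices of one cycle. By Lemma \ref{LemmaGraph}(1), the remaining constraints on the labels change each term by $o(1)$. For $k\geq3$ every reflection has an internal pair, so only the case $p=2$ survives.
\end{proof}

\subsection{Consequences of a Gaussian limit}
Let $h_k(I)$ be the centered sum of $M_{i_1i_2}\cdots M_{i_ki_1}$ over all $(i_1,\dots,i_k)$ whose set of values is $I$. Then $X_k(S)=\sum_{I\subset S}h_k(I)$, and we use this formula for random sets $S$ as well. Expanding the indicators around $t$ gives the Hoeffding decomposition
\begin{equation}\label{EqHoeffding}
X_k(S_t)=\sum_{I}\sum_{j\geq0}t^jc_{k,j}(I)\prod_{i\in I}(\mathbf 1_{i\in S_t}-t),\qquad c_{k,j}(I)=\sum_{J\supset I,\ |J\setminus I|=j}h_k(J).
\end{equation}
Its part of top degree is
\[
Y_k(t)=\sum_{|I|=k}h_k(I)\prod_{i\in I}(\mathbf 1_{i\in S_t}-t),\qquad\text{and we put}\qquad\Sigma_k=\sum_{|I|=k}h_k(I)^2 .
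\]

\begin{lemma}\label{LemmaInfluence}
Let $M$ be exchangeable and Gaussian up to order $K$. Then the variables $X_k(S_t)$, $k\leq K$, converge jointly in moments to $\mathcal X_k(t)$. Moreover, for $k\leq K$,
\[
\sum_Ic_{k,j}(I)^2=O(1),\qquad\max_i\sum_{I\ni i}c_{k,j}(I)^2=o(1).
\]
\end{lemma}

\begin{proof}
Let $m_1\leq\dots\leq m_p$. By exchangeability, $\E\prod_lh_{k_l}(I_l)$ depends only on the intersection pattern of the sets $I_l$. The number of choices of $I_l\subset[m_l]$ with a given pattern is a multiple of a product of falling factorials. Thus $\E\prod_lX_{k_l}([m_l])$ is a polynomial of bounded degree in the $m_l/n$. By interpolation, the coefficients of these polynomials converge. Substituting $m_l=|S_{t_l}|$ and averaging proves the first claim. It also follows that $\Cov(\mathcal X_k(s),\mathcal X_k(t))$ is a polynomial on $s\leq t$.

Put $c(I,t)=\sum_jt^jc_{k,j}(I)$. By orthogonality and Jensen's inequality,
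\[
\sum_I(t(1-t))^{|I|}c(I,t)^2=\E_UX_k(S_t)^2=O(1).
\]
Interpolation at $k+1$ values of $t\in(0,1)$ gives the first bound.

For the second bound, let $\partial_i=X_k(S_t\cup\{i\})-X_k(S_t\setminus\{i\})$. Choose $i$, as a function of $M$, to maximize
\[
\E_U\partial_i^2=\sum_{I\ni i}(t(1-t))^{|I|-1}c(I,t)^2 .
\]
Let $\Phi=X_k(S_t)-X_k(S_{t-\delta})$. Its limit is Gaussian with variance at most $C\delta$, so $\limsup\|\Phi\|_4\leq C\delta^{1/2}$. Let $\Phi'$ and $\Phi''$ be the values of $\Phi$ when $U_i$ is moved into $(t,1]$ and into $(t-\delta,t]$, respectively. Then $\partial_i=\Phi''-\Phi'$ and $\E\Phi^4\geq(1-t)\E(\Phi')^4+\delta\,\E(\Phi'')^4$. Hence $\limsup\|\partial_i\|_4\leq C_t\delta^{1/4}$. Let $\delta\to0$ and interpolate in $t$ again.
\end{proof}

In particular, the terms of \eqref{EqHoeffding} with given $|I|=r$ and $j$ have $L^2$ norm at most $Ct^{(r+2j)/2}$. The next lemma expresses that a nontrivial mixture of centered Gaussian laws is not Gaussian.

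\begin{lemma}\label{LemmaMixture}
Let $M$ be exchangeable and Gaussian up to order $k$. Suppose that for each $t\in(0,1)$:
\begin{enumerate}
\item the L\'evy distance between the law of $Y_k(t)$ given $M$ and the centered Gaussian law of variance $(t(1-t))^k\Sigma_k$ tends to zero in probability;
\item some linear combination $Z(t)$ of $X_1(S_t),\dots,X_k(S_t)$, with coefficients depending only on $t$, satisfies $\limsup_n\|Y_k(t)-Z(t)\|_2\leq Ct^{(k+1)/2}$.
\end{enumerate}
Then $\Sigma_k$ equals a constant plus $o(1)$.
\end{lemma}

\begin{proof}
We have $\Sigma_k=O(1)$. Suppose that $\Sigma_k\to\Sigma$ in law along a subsequence. By (1), $(t(1-t))^{-k/2}Y_k(t)$ converges in law to $\sqrt\Sigma\,\zeta$, with $\zeta$ an independent standard Gaussian. By (2), this law is within quadratic Wasserstein distance $C\sqrt t$ of a centered Gaussian law for every small $t$. So it is Gaussian, and its fourth moment gives $\E\Sigma^2=(\E\Sigma)^2$. Thus $\Sigma$ is constant. It equals $\lim_{t\to0}\lim_nt^{-k}\E Z(t)^2$, which does not depend on the subsequence.
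\end{proof}

\begin{lemma}\label{LemmaTwo}
Let $M$ be exchangeable and Gaussian up to order $2$, with $\E M_{11}=0$ and $\nu_n:=n\E|M_{12}|^2\to\nu$. Put $W=(|M_{ij}|^2)$. Then $M$ is admissible and $\|W-\nu P\|=o(1)$. Moreover, both
\[
\Sigma_1=\sum_iM_{ii}^2\qquad\text{and}\qquad\Sigma_2=2\Big(\sum_{i,j}|M_{ij}|^4-\nu^2\Big)+o(1)
\]
equal constants plus $o(1)$.
\end{lemma}

\begin{proof}
Let $\Delta_{ij}=|M_{ij}|^2-\nu_n/n$ for $i\neq j$, and $\Delta_{ii}=0$. Then $h_1(\{i\})=M_{ii}$ and $h_2(\{i,j\})=2\Delta_{ij}$. Lemma \ref{LemmaInfluence} shows that $M$ is admissible and that $\max_i\sum_j\Delta_{ij}^2=o(1)$.

We prove that $\|\Delta\|\to0$ in probability. In terms of the independent signs $\epsilon_i=d_i(1/2)$, the variable $X=X_2(S_{1/2})$ is $\frac14\epsilon^{\mathsf T}\Delta\epsilon$ plus an affine function of $\epsilon$. Fix $\eta>0$ and an even integer $p$. Let $u$ be a real unit eigenvector of $\Delta$ with $|u^{\mathsf T}\Delta u|=\|\Delta\|$. On the event $\|\Delta\|\geq\eta$, the eigenvalue equation gives $|u_i|\leq\eta^{-1}(\sum_j\Delta_{ij}^2)^{1/2}$. So, outside an event of vanishing probability, $\|\Delta\|\geq\eta$ implies $\sqrt p\max|u_i|\leq1$. In that case
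\[
Z_\pm=\prod_i(1\pm\sqrt p\,u_i\epsilon_i)
\]
are probability densities with $\E_UZ_\pm^2\leq e^p$. By Jensen's inequality, their norms with exponent $p/(p-1)$ are at most $(\E_UZ_\pm^2)^{1/p}\leq e$. H\"older's inequality gives
\[
\frac p2\|\Delta\|=\big|\E_U[X(Z_++Z_--2)]\big|\leq8\,(\E_UX^p)^{1/p}.
\]
The limit of $X$ is Gaussian, so $\lim\E X^p\leq(C\sqrt p)^p$. Markov's inequality yields
\[
\limsup_n\mathbb P(\|\Delta\|\geq\eta)\leq\Big(\frac{16C}{\eta\sqrt p}\Big)^p,
\]
and we let $p\to\infty$. Hence $\|W-\nu P\|=o(1)$. The formula for $\Sigma_2$ follows by expanding $2\sum\Delta_{ij}^2$.

It remains to check the conditions of Lemma \ref{LemmaMixture}. We have $Y_1=t\,T_1(t,M)$ and $Y_2=t^2d^{\mathsf T}\Delta d$, where
\[
d^{\mathsf T}\Delta d=T_2(t,M')-\nu_nT_1(t,n^{-1/2}\Id)^2+\nu_nv(t)+o(1)
\]
and $M'$ is the off-diagonal part of $M$. By Lemma \ref{LemmaCumulants}, replacing $d$ by $\gamma$ changes the conditional moments of $Y_1$ and $Y_2$ by $o(1)$. The cumulant of order $p\geq3$ of $\gamma^{\mathsf T}\Delta\gamma$ is a multiple of $\tr\Delta^p=o(1)$. This proves condition (1).

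For condition (2) take $Z(t)=X_k(S_t)$. When $k=1$, the other term of \eqref{EqHoeffding} has norm at most $Ct$, so $\Sigma_1$ converges to a constant. When $k=2$, there are two terms with $r+2j\leq2$ besides $Y_2$. Their coefficients are $(M_{ii}^2-\E M_{ii}^2)_i$ and $\Sigma_1-\E\Sigma_1$. Both terms tend to zero in $L^2$.
\end{proof}

\begin{lemma}\label{LemmaSpread}
If an exchangeable ensemble has a Gaussian limit, then all elements of $\mathcal A$ are spread.
\end{lemma}

\begin{proof}
Let $R=(z-M)^{-1}$, as a formal series in $1/z$. By Jacobi's formula for complementary minors, the series $\sum_k\frac{z^{-k}}k\sum_lc_{k,l}(I)$ is the centered version of
\[
\log(zR_{ii})\quad\text{if }I=\{i\},\qquad-\log\Big(1-\frac{R_{ij}R_{ji}}{R_{ii}R_{jj}}\Big)\quad\text{if }I=\{i,j\}.
\]
By Lemma \ref{LemmaInfluence}, its coefficients are $o(1)$ uniformly in $I$. Exponentiating the first series gives $\max_i|(M^k)_{ii}-\E\tau(M^k)|=o(1)$.

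Each coefficient of the second series is bounded by a polynomial in $\|M\|$ times a finite sum of terms $|(M^l)_{ij}|^2$. Averaging over $j$ shows that its mean is at most $C/n$. Hence all coefficients of $R_{ij}R_{ji}$ are $o(1)$, uniformly in $i\neq j$. The coefficient of $z^{-2k-2}$ is $|(M^k)_{ij}|^2$ plus terms containing an off-diagonal entry of a lower power of $M$. Induction on $k$ gives $\max_{i\neq j}|(M^k)_{ij}|=o(1)$.
\end{proof}

\subsection{Small corners}
From now on in this section, $M$ is as in Theorem \ref{TheoremZoom}, with $W=(|M_{ij}|^2)$ and $q=(M_{ii})_i$. We know that $\|W-P\|=o(1)$, $\|W\|_{\rm HS}=O(1)$ and $\tr M=O(1)$. Therefore
\begin{equation}\label{EqFlat}
\begin{gathered}
q^{\mathsf T}W^lq=o(1)\quad(l\geq1),\qquad\|W^l-P\|_{\rm HS}=o(1)\quad(l\geq2),\\
\tr W^l=1+o(1)\quad(l\geq3).
\end{gathered}
\end{equation}
By Lemma \ref{LemmaSpread}, the row sums of $W$ are $1+o(1)$ uniformly. So a doubled forest whose double edges have weight $W$ has pinned sum $1+o(1)$, uniformly in the pinned labels.

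\begin{lemma}\label{LemmaDense}
Let $\Gamma$ be connected, with equal indegree and outdegree at each vertex, with $M$ on every edge, and with $|E|\geq2|V|$. Then $\Sg(\Gamma)=o(1)$ unless $\Gamma$ is a doubled cycle $\Gamma_0$ with doubled trees attached. In that case $|E|=2|V|$ and $\Sg(\Gamma)=\Sg(\Gamma_0)+o(1)$. The same holds for the sum over injective labelings.
\end{lemma}

\begin{proof}
Let $V_0$ be a minimal nonempty set that spans at least $2|V_0|$ edges, and let $\Gamma_0$ be the induced graph. By minimality, every $U\subset V_0$ meets at least $2|U|$ edges of $\Gamma_0$. Hall's theorem gives the assignment required in Lemma \ref{LemmaGraph}(1). Pin $V_0$ and apply Lemma \ref{LemmaPinned} to the edges outside $\Gamma_0$. Their pinned sum is $O(1)$ uniformly. So we may assume that the labels on $V_0$ are distinct and that $\Gamma_0$ has exactly $2|V_0|$ edges. By Lemma \ref{LemmaPinned}(2), we may also assume that the other edges form a doubled forest. Then $\Sg(\Gamma)=\Sg(\Gamma_0)+o(1)$.

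Now $\Gamma_0$ is connected with even degrees. By minimality it has no vertex of degree at most $2$, so it is $4$-regular. Lemma \ref{LemmaGraph}(2) applies, and \eqref{EqFlat} disposes of the doubled paths with end loops. The last claim follows by M\"obius inversion, since every proper quotient of $\Gamma$ has $|E|>2|V|$.
\end{proof}

For a doubled cycle of length $l\geq3$, either all double edges are antiparallel or all are parallel. Its sum is accordingly $\tr W^l$ or $\tr(M\circ M)^l$. We claim that
\begin{equation}\label{EqSigma}
\Sigma_l=l\big(1+\tr(M\circ M)^l\big)+o(1),\qquad l\geq3 .
\end{equation}
Without the centering of $h_l$, the sum $\Sigma_l$ is a sum over the $l!$ ways of placing a second $l$-cycle on the vertices of a first one. By Lemma \ref{LemmaDense}, only the $l$ rotations and the $l$ reflections contribute, and they give \eqref{EqSigma}. To handle the centering, pin one vertex in Lemma \ref{LemmaPinned}(1) and use M\"obius inversion. This bounds the injective sum over a single $l$-cycle by $n\,O(1)$. So each subtracted mean is at most $Cn^{1-l}$, and the sum of their squares is at most $Cn^{2-l}\to0$. The same estimate, together with the last claim of Lemma \ref{LemmaCumulants}, gives condition (1) of Lemma \ref{LemmaMixture} for all $k\geq3$.

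\begin{lemma}\label{LemmaCoefficients}
The coefficients in \eqref{EqHoeffding} satisfy the following.
\begin{enumerate}
\item If $r+2j<k$, then $\E\sum_{|I|=r}c_{k,j}(I)^2\to0$.
\item If $r+2j=k$ and $r\geq1$, then $\E\sum_{|I|=r}\big(c_{k,j}(I)-\binom kjh_r(I)\big)^2\to0$.
\item Up to $o(1)$, $c_{2j,j}(\emptyset)$ is a fixed linear combination of $\Sigma_l-\E\Sigma_l$, $l\leq j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $r=0$, the coefficient is a centered sum of injective graph sums with $k$ edges and $j$ vertices. The claims follow from Lemmas \ref{LemmaTwo} and \ref{LemmaDense}, with \eqref{EqFlat} and \eqref{EqSigma}.

Let $r\geq1$. Centering is a contraction in $L^2$, so we first study the uncentered coefficient. It is a sum over the shapes of closed walks of length $k$ that visit $r$ marked vertices, labeled by $I$, and $j$ unmarked vertices. A shape contributes the sum $\phi(i_1,\dots,i_r)$ of its weight over injective extensions of the labeling. Glue the walk to its reversed copy along the marked vertices. This gives a connected graph $\Gamma$ with $2k$ edges and $r+2j$ vertices. The quantity $\sum|\phi|^2$ is a sum of injective graph sums, over $\Gamma$ and some of its quotients. Lemma \ref{LemmaDense} gives (1).

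Let $r+2j=k$. By the same lemma, we may assume that in the walk every edge or loop at an unmarked vertex has even multiplicity. The steps between marked vertices then form a graph with even degrees. Suppose that it has $c$ components, of which $c_0$ have no edges. It has at least $r-c_0$ edges. Since the walk is connected, there are at least $2(j+c-1)$ other steps. Hence $2c-c_0\leq2$. The case $c=c_0=1$ is impossible, because then $k=2j+1$ while all multiplicities are even. Two cases remain.

If $c=c_0=2$, then $r=2$ and the walk is a doubled tree whose marked vertices are at a distance $l\geq2$. If $c=1$ and $c_0=0$, then the walk goes once around a cycle through the marked vertices, with doubled trees attached. In both cases we may drop the injectivity constraint on the unmarked labels, by the estimate used for (1). In the first case $\phi=W^l=P$ up to $o(1)$ in $\ell^2$, and this term disappears on centering. In the second case $\phi$ is the product of the entries along the cycle, up to $o(1)$ in $\ell^2$.

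For a given oriented cycle, a shape consists of $r$ plane rooted trees with $j$ edges in total, and a choice among $k$ starting points. By Catalan's convolution formula there are $k\cdot\frac rk\binom kj=r\binom kj$ shapes. Each oriented cycle occurs $r$ times in $h_r(I)$, which proves (2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{TheoremZoom}]
We show by induction that each $\Sigma_k$ is a constant plus $o(1)$. Lemma \ref{LemmaTwo} covers $k\leq2$. Suppose that the claim holds below $k$. By \eqref{EqHoeffding} and Lemmas \ref{LemmaInfluence} and \ref{LemmaCoefficients}, for all $l\leq k$ we have
\begin{equation}\label{EqExpansion}
\limsup_{n\to\infty}\Big\|X_l(S_t)-\sum_{0\leq j<l/2}\binom ljt^jY_{l-2j}(t)\Big\|_2\leq C_l\,t^{(l+1)/2}.
\end{equation}
Inverting this triangular system gives condition (2) of Lemma \ref{LemmaMixture}. Condition (1) was checked after \eqref{EqSigma}. This completes the induction, and \eqref{EqExpansion} holds for all $l$.

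Denote the limit of $\Sigma_k$ by $k\sigma_k$. Taking expectations in Lemma \ref{LemmaTwo} and \eqref{EqSigma} identifies $\sigma_k$ with the numbers in the theorem. For $s\leq t$,
\[
\E\,Y_r(\varepsilon s)Y_{r'}(\varepsilon t)=\delta_{rr'}\big(\varepsilon s(1-\varepsilon t)\big)^r\,\E\Sigma_r .
\]
Insert this in \eqref{EqExpansion}, let $n\to\infty$, and then let $\varepsilon\to0$. The covariance of the Gaussian process $\varepsilon^{-k/2}\mathcal X_k(\varepsilon t)$ converges to that of \eqref{EqMoments}. Finally, if $M$ is real then $M\circ M=W$, and \eqref{EqFlat} gives $\sigma_k=2$ for $k\geq3$.
\end{proof}

\section{Proof of Theorem \ref{TheoremList}}\label{SecList}

We first record why a Gaussian limit coming from one infinite array is scale invariant. For $m\leq n'=\lceil\varepsilon n\rceil$, the variable $X_k([m])$ at size $n$ is $(n'/n)^{k/2}$ times the same variable at size $n'$. By the proof of Lemma \ref{LemmaInfluence}, the joint moments are polynomials in the relative sizes of the corners, with convergent coefficients. Hence $\mathcal X_k(\varepsilon t)$ and $\varepsilon^{k/2}\mathcal X_k(t)$ have the same joint law. We now treat the two directions separately.

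\begin{proof}[Proof of Theorem \ref{TheoremList}, necessity]
By Theorem \ref{TheoremZoom}, a scale invariant limit equals $\mathfrak F_\sigma$. This settles the real case, and it remains to construct $\Theta$. By Lemma \ref{LemmaTwo}, \eqref{EqSigma} and the convergence of $\Sigma_k$, we can choose one realization of $M$ for each $n$ such that $\Theta_n=M\circ M$ satisfies
\[
\|\Theta_n\|_{\rm HS}\leq C,\qquad\|W-P\|\to0,\qquad\tr\Theta_n^k\to\sigma_k-1\quad(k\geq3).
\]
The matrix $\Theta_n$ is Hermitian, and the moduli of its entries are the entries of $W$.

Equip $[n]$ with the uniform probability measure. Let $u_{n,j}$ be orthonormal eigenfunctions of $\Theta_n$, with eigenvalues $\lambda_{n,j}$ ordered by decreasing modulus. Then $|\lambda_{n,j}|\leq Cj^{-1/2}$. Pass to a subsequence along which $\lambda_{n,j}\to\lambda_j$ for all $j$, and keep only the indices with $\lambda_j\neq0$. Along a further subsequence, the joint law of $(u_{n,j})_j$ converges to the joint law of some measurable functions $(\varphi_j)_j$ on $[0,1]$.

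Pointwise we have $|\lambda_{n,j}u_{n,j}|\leq W|u_{n,j}|$. The right side differs from the constant $P|u_{n,j}|\leq1$ by a function tending to zero in $L^2$. So the functions $|u_{n,j}|^2$ are uniformly integrable, and the $\varphi_j$ are orthonormal. Define
\[
\Theta(x,y)=\sum_j\lambda_j\varphi_j(x)\overline{\varphi_j(y)}\in L^2([0,1]^2).
\]
Dominated convergence gives $\tr\Theta^k=\sum_j\lambda_j^k=\sigma_k-1$ for $k\geq3$.

Let $f,g$ be bounded continuous functions of finitely many coordinates. The spectral expansion and the decay of the eigenvalues give
\begin{align*}
|\langle f(\varphi),\Theta g(\varphi)\rangle|&=\lim|\langle f(u_n),\Theta_ng(u_n)\rangle|\\
&\leq\lim\langle|f(u_n)|,W|g(u_n)|\rangle=\|f(\varphi)\|_1\|g(\varphi)\|_1 .
\end{align*}
Such functions are dense in $L^2$ of the $\sigma$-algebra generated by the $\varphi_j$. The kernel $\Theta$ is measurable for the product of this $\sigma$-algebra with itself. Hence $|\Theta|\leq1$ almost everywhere.
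\end{proof}

\begin{proof}[Proof of Theorem \ref{TheoremList}, sufficiency]
Fix $a\geq0$, $b\geq1$ and $\Theta$. Let $y_1,y_2,\dots$ be independent and uniform on $[0,1]$. Given $y$, choose the entries $A_{ij}$, $i\leq j$, independently as follows. Let $A_{ii}=\pm\sqrt a$ with equal probabilities. For $i<j$, let $|A_{ij}|^2$ be $b$ with probability $1/b$ and $0$ otherwise. Put $\vartheta=\Theta(y_i,y_j)$. Independently of the modulus, the phase of $A_{ij}$ is a uniformly chosen square root of $\vartheta/|\vartheta|$ with probability $|\vartheta|$, and is uniform on the circle otherwise. Set $A_{ji}=\overline{A_{ij}}$ and $M=A_{[n]}/\sqrt n$.

The law of $A$ is permutation invariant, and $\E[A_{ij}^2\mid y]=\Theta(y_i,y_j)$ for $i\neq j$. The array is real if $\Theta=1$. Given $y$, the entries are bounded, symmetric and independent. Hence $\|M\|=O(1)$, by \cite[Theorem 4.4.5]{Ve} applied to the real and imaginary parts of each triangular half.

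We check that $M$ has a Gaussian limit, using the usual count of walks \cite[Section 2.1]{AGZ}. A conditional cumulant of $p$ traces of total degree $K$ is $n^{-K/2}$ times a sum of bounded terms, indexed by $p$ closed walks. A term vanishes unless every edge has even total multiplicity and the walks are connected through shared edges. Let $m$ be the number of vertices visited. If the union is a tree, each walk uses each of its edges at least twice, so $m\leq K/2+2-p$. Otherwise $m\leq K/2$, with equality only if the union has one cycle and every edge is used exactly twice. In that case two walks that share an edge both go around the cycle, so $p\leq2$.

Thus the conditional cumulants with $p\geq3$ tend to zero uniformly in $y$. Up to a vanishing error, the conditional covariances are bounded U-statistics of $y$. They converge to constants by the law of large numbers. In the conditional means, the trees give a deterministic contribution, because the moduli do not depend on $y$. The other terms converge to constants in the same way. So $M$ has a Gaussian limit.

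This limit is scale invariant, and therefore equals the field $\mathfrak F_\sigma$ of Theorem \ref{TheoremZoom}. Here $\sigma_1=a$, $\sigma_2=b-1$, and $\E\tr(M\circ M)^k\to\tr\Theta^k$ for $k\geq3$.
\end{proof}

\section{Proof of Theorem \ref{TheoremGlobal}}\label{SecGlobal}

We recall two facts. First, by \cite[Proposition 2.2]{Maa}, we have $F(z)=z-\int x\,d\mu-\int\frac{\rho(du)}{z-u}$ for a finite positive measure $\rho$. Here $\rho$ is nonzero and compactly supported. Consequently
\begin{equation}\label{EqKappa}
\kappa(z,w)=\int\frac{\rho(du)}{(z-u)(w-u)},\qquad\frac{x_t(z)-x_t(w)}{z-w}=t\big(1-v(t)\kappa(z,w)\big).
\end{equation}
Second, Biane \cite{Bi} showed that $z+v\int\frac{\rho(du)}{z-u}$ maps $\{z\in\HH:v\kappa(z,\bar z)<1\}$ conformally onto $\HH$, and extends to a homeomorphism of the closures. For $v=v(t)$, call this domain $\mathcal D_t$. The map $x_t$ is an increasing affine function of Biane's map, so it has an inverse $\omega_t:\overline\HH\to\overline{\mathcal D_t}$.

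By \eqref{EqKappa}, a point $z\in\HH$ has real $x_t(z)$ exactly when $v(t)\kappa(z,\bar z)=1$. This holds for exactly one $t$, and then $z\in\partial\mathcal D_t$, since $\kappa(z,\bar z)$ decreases in $\Im z$. This proves the claims about $\Omega$ in the introduction, with $\Omega(x,t)=\omega_t(x)$ whenever $\omega_t(x)$ is not real.

\begin{lemma}\label{LemmaGFF}
The pullback of $\mathfrak G$ by $\Omega$ has the law of $\sum_{k\geq1}\mathfrak G_k$, where the $\mathfrak G_k$ are independent components of order $k$ with kernels $\kappa^k/k$.
\end{lemma}

\begin{proof}
Let $e_z(u)=(z-u)^{-1}$. On $\overline{\mathcal D_t}$ we have $\|e_z\|^2_{L^2(\rho)}\leq1/v(t)$. For $s\leq t$, $z=\omega_s(x)$ and $w=\omega_t(y)$, define the covariance of $\mathfrak G_k(x,s)$ and $\mathfrak G_k(y,t)$ to be
\begin{equation}\label{EqKk}
\frac{v(t)^k}{\pi k}\big\langle\Im e_z^{\otimes k},\Im e_w^{\otimes k}\big\rangle=\frac{v(t)^k}{2\pi k}\Re\big[\kappa(z,\bar w)^k-\kappa(z,w)^k\big].
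\end{equation}
This kernel is positive semidefinite because $v(t)=\min(v(s),v(t))$. It vanishes if $z$ or $w$ is real, so it has compact support in $x$ and $y$.

Suppose that $z\neq w$ both lie in $\HH$. Then $x_t(w)=x_t(\bar w)=y$. Also $x_t(z)\neq y$, because $z\in\overline{\mathcal D_t}$. Both $v(t)\kappa(z,w)$ and $v(t)\kappa(z,\bar w)$ have modulus at most $\sqrt{v(t)/v(s)}\leq1$. By \eqref{EqKappa}, the sum of \eqref{EqKk} over $k$ is
\[
\frac1{2\pi}\ln\Big|\frac{1-v(t)\kappa(z,w)}{1-v(t)\kappa(z,\bar w)}\Big|=-\frac1{2\pi}\ln\Big|\frac{z-w}{z-\bar w}\Big|.
\]
The partial sums are bounded if $s<t$. If $s=t$, they are bounded by $C(1+|\ln|x-y||)$, again by \eqref{EqKappa}. So the series can be integrated against polynomials term by term.

Finally, $\Phi(y)=e_{\omega_t(y)}^{\otimes k}$ is a bounded analytic function on $\HH$ that vanishes at infinity. Its weak boundary values have compactly supported imaginary part. Hence $\Phi(y)=\frac1\pi\int\frac{\Im\Phi(x)}{x-y}dx$. Taking $y=x_t(z)$ with $z$ large, we get $\Cov(\widehat{\mathfrak G}_{k,s}(z),\widehat{\mathfrak G}_{k,t}(w))=v(t)^k\kappa(z,w)^k/k$.
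\end{proof}

\begin{proof}[Proof of Theorem \ref{TheoremGlobal}]
All series below are formal series in $1/z$ and $1/w$, and all estimates are meant for each coefficient. Let $R(z)=(z-M)^{-1}$, and set
\[
F_n(z)=\frac1{\E\tau(R(z))},\qquad B(z)=F_n(z)R(z)-\Id .
\]
Put $W(z)=B(z)\circ B(z)$ and $q(z)=(B_{ii}(z))_i$. The series $B(z)$ has no constant term. Its coefficients belong to $\mathcal A$, and are given by polynomials that converge as $n\to\infty$. The resolvent identity gives $\E\tau(B(z)B(w))\to\kappa(z,w)$.

\emph{Step 1: consequences of the hypothesis.} Apply Lemma \ref{LemmaTwo} to $f(M)-\E\tau(f(M))\Id$. The limit $\nu$ exists and is the variance of $f$ under $\mu$, since by Lemma \ref{LemmaInfluence} the diagonal entries have variance at most $C/n$. The entries are real, so the conclusions of the lemma can be polarized in $f$. We find that the coefficients of $B(z)$ are admissible, and that
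\begin{equation}\label{EqFlatB}
\|B(z)\circ B(w)-\kappa(z,w)P\|=o(1).
\end{equation}
By the hypothesis at $t=1$ and linearity, the centered traces of the powers of $M$ converge jointly in moments to Gaussian variables. In particular $\tr B(z)=O(1)$. It also follows that the deterministic limits
\begin{equation}\label{EqKernels}
\begin{aligned}
C_0(z,w)&=\lim\Cov\big(\log\det(\Id-M/z),\log\det(\Id-M/w)\big),\\
C_1(z,w)&=\lim\sum_iB_{ii}(z)B_{ii}(w),\\
C_2(z,w)&=\frac12\lim\sum_{i,j}B_{ij}(z)^2B_{ij}(w)^2-\frac12\kappa(z,z)\kappa(w,w)
\end{aligned}
\end{equation}
exist, the last two in every $L^p$.

\emph{Step 2: a determinant identity.} Let $|S|=m=tn$, let $\mathbf 1_S$ be the coordinate projection, and put $D=t^{-1}\mathbf 1_S-\Id$. With $x_{n,t}=z-(1-t)F_n(z)$, direct multiplication gives
\[
(\Id-DB(z))(z-M)=t^{-1}\mathbf 1_S(x_{n,t}-M)+F_n(z)(\Id-\mathbf 1_S).
\]
The right side is block triangular, with determinant $t^{-m}F_n^{n-m}\det(x_{n,t}-M_S)$. So, up to a deterministic term,
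\begin{equation}\label{EqDet}
\log\det(x_{n,t}-M_S)=\log\det(\Id-M/z)-\sum_{k\geq1}\frac1k\tr(DB(z))^k .
\end{equation}
For $S=[m]$, the centered left side is $\int(x_{n,t}-x)^{-1}(\textup H-\E\textup H)(x,t)\,dx$. Since $x_{n,t}\to x_t$, it suffices to find the limit of the centered right side. At $t=1$ we have $D=0$. Fix finitely many distinct levels $t\in(0,1)$, rounded down to multiples of $1/n$. By exchangeability, we may replace the sets $[tn]$ by a uniformly random nested family of the same sizes, independent of $M$. This is the family $(S_t)$ conditioned on $\xi=0$, where $\xi=(\xi_t)$ and $\xi_t=T_1(t,n^{-1/2}\Id)$.

\emph{Step 3: conditioning on the sizes.} Truncate $B(z)$ and interpolate at finitely many real values of $1/z$. This writes each coefficient of $T_k(t,B(z))$ as a fixed linear combination of traces to which Lemma \ref{LemmaCumulants} applies. The lemma applies to $\xi$ as well. Let $\Phi$ be a product of coefficients of the series $T_k-\E_UT_k$. Let $\Phi'$ be the corresponding product for $Q_k+N_k$, centered given $M$, and put $\xi'_t=n^{-1/2}\sum_i\gamma_i(t)$. For every multi-index $\alpha$, the lemma gives
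\[
\E[\Phi\,\xi^\alpha\mid M]=\E[\Phi'(\xi')^\alpha\mid M]+o(1)=O(1).
\]

The function $\E[\Phi\mid M,\xi]$ is a polynomial in $\xi$ of bounded degree. Indeed, the levels cut $[0,1]$ into intervals. Given the number of points $U_i$ in each interval, the probability that some specified points fall into specified intervals is proportional to a product of falling factorials of these numbers. Since $\Phi'$ is a polynomial in Gaussian variables, $\E[\Phi'\mid M,\xi']$ is a polynomial of bounded degree too. The coefficients of the two polynomials are obtained from the displayed moments by inverting the matrices $(\E\,\xi^{\alpha+\alpha'})$ and $(\E(\xi')^{\alpha+\alpha'})$. These have the same invertible limit, as the limit of $\xi'$ is a nondegenerate Gaussian vector. Hence the constant terms differ by $o(1)$. Conditioning on $\xi'=0$ replaces $\gamma$ by $\Pi\gamma$, where $\Pi=\Id-P$.

So in the computation of moments given $M$, up to $o(1)$, we may replace $\tr(DB(z))^k$ in \eqref{EqDet} by
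\begin{equation}\label{EqModel}
\E_UT_k-\E[Q_k\mid M]+Q_k^\Pi+N_k,
\end{equation}
where $Q_k^\Pi$ is \eqref{EqQ} with $\Pi\gamma$, $W(z)$ and $q(z)$.

\emph{Step 4: the limit.} By \eqref{EqFlatB} with $w=z$, we have $\|W(z)-\kappa(z,z)P\|=o(1)$. By Lemma \ref{LemmaGraph}, the conditional mean of \eqref{EqModel} is, up to $o(1)$, a linear combination of
\[
\tr W(z)^r\ \ (r\geq2),\qquad q(z)^{\mathsf T}W(z)^rq(z)\ \ (r\geq0),\qquad\tr PW(z)^r\ \ (r\geq1).
\]
By Step 1, all of these converge to constants, so they disappear on centering.

Next, $\|\Pi W(z)\|=o(1)$, while $\|W(z)\|_{\rm HS}$ and $\|q(z)\|$ are $O(1)$. So $Q_k^\Pi$ has conditional variance $o(1)$ for $k\geq3$. For the same reason, the joint conditional cumulants of order at least $3$ of the variables $Q_1^\Pi$ and $Q_2^\Pi$ are $o(1)$. These two families are uncorrelated. For levels $s\leq t$, the conditional covariances of $Q_1^\Pi$ and of $Q_2^\Pi/2$ are
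\begin{align*}
v(t)\,q(z)^{\mathsf T}\Pi q(w)&=v(t)C_1(z,w)+o(1),\\
\tfrac12v(t)^2\tr\big(\Pi W(z)\Pi W(w)\big)&=v(t)^2C_2(z,w)+o(1).
\end{align*}
For $k\geq3$, \eqref{EqN} and \eqref{EqFlatB} show that $N_k/k$ has conditional covariance
\begin{equation}\label{EqHigh}
\frac2k\,v(t)^k\tr\big(B(z)\circ B(w)\big)^k=\frac2k\,v(t)^k\kappa(z,w)^k+o(1).
\end{equation}
Thus the conditional moments of the centered sum over $k$ in \eqref{EqDet} converge in every $L^p$ to the deterministic moments of the transform of $\mathfrak E_1+\mathfrak E_2+\sqrt2\sum_{k\geq3}\mathfrak G_k$. The first term of \eqref{EqDet} is a function of $M$, so the joint moments factor in the limit. That term gives the independent component $\mathfrak E_0$.
\end{proof}

\section{Proof of Proposition \ref{PropExample}}

Steps 2--4 above used \eqref{EqFlatB} with $z\neq w$ only in \eqref{EqHigh}. We construct matrices for which \eqref{EqFlatB} holds when $z=w$ but fails in general.

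\begin{proof}[Proof of Proposition \ref{PropExample}]
Let $16$ divide $n$. Put $\mathsf Z=\operatorname{diag}(1,-1)$, and let $\mathsf X$ be the $2\times2$ matrix that exchanges the two coordinates. Let $J_0,J_1,J_2$ be the tensor products of $\mathsf Z\otimes\Id$, $\mathsf X\otimes\mathsf Z$ and $\mathsf X\otimes\mathsf X$ with the identity of size $n/16$. These are anticommuting symmetric involutions. On $\R^2\otimes\R^2\otimes\R^{n/4}$ define
\begin{gather*}
A=(2\,\mathsf Z\otimes\Id+\Id\otimes\mathsf Z)\otimes\Id,\\
\Xi=\tfrac12\,\Id\otimes\Id\otimes J_0+\sqrt{\tfrac7{12}}\,\mathsf X\otimes\Id\otimes J_1+\sqrt{\tfrac16}\,\Id\otimes\mathsf X\otimes J_2 .
\end{gather*}
The spectral measure $\mu$ of $A$ is uniform on $\{\pm1,\pm3\}$. We have $\Xi^2=\Id$, and $\tau(f(A)\Xi)=0$ for all $f$. With $R$ and $B$ defined from $A$, put
\[
\tilde\kappa(z,w)=\tau\big(B(z)\Xi B(w)\Xi\big)=F(z)F(w)\big[\tau(R(z)\Xi R(w)\Xi)-\tau(R(z))\tau(R(w))\big].
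\]
Write $r_\lambda=(z-\lambda)^{-1}$. At $w=z$ the bracket equals
\[
\tfrac1{24}\big[4(r_3r_{-1}+r_1r_{-3})-(r_3r_1+r_{-1}r_{-3})-3(r_3r_{-3}+r_1r_{-1})\big].
\]
This vanishes, by the identity $r_\lambda r_{\lambda'}=(r_\lambda-r_{\lambda'})/(\lambda-\lambda')$. On the other hand, the coefficient of $(z-3)^{-1}(w+3)^{-1}$ in the bracket is $-1/16$. So $\tilde\kappa(z,z)=0$ but $\tilde\kappa\not\equiv0$.

Pass to an orthonormal basis in which $\Xi=\Id\oplus(-\Id)$, and conjugate $A$ by a Haar element of $SO(n/2)\times SO(n/2)$. On this group, an $L$-Lipschitz function for the Hilbert--Schmidt metric deviates from its mean by more than $x$ with probability at most $2\exp(-cnx^2/L^2)$ \cite[Theorem 5.17]{Me}. Let $B,B'$ range over a basis of the three dimensional space of traceless polynomials in $A$. Their diagonal blocks are traceless, so their entries are centered. The entries are therefore subgaussian at scale $n^{-1/2}$. Hence $B$ is admissible, and with high probability the entries of $G=B\circ B'-\E(B\circ B')$ are at most $C\log n/n$ in modulus.

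For $x,y\in\{\pm1\}^n$, the function $x^{\mathsf T}(B\circ B')y=\tr(\operatorname{diag}(x)B\operatorname{diag}(y)B')$ is $C\sqrt n$-Lipschitz. A union bound gives, with high probability, $|x^{\mathsf T}Gy|\leq C\sqrt n$ for all $x,y\in[-1,1]^n$. Then
\[
\|G\|^4\leq\tr G^4\leq Cn^{5/2}\max_{i,j}|G_{ij}|^3\to0 .
\]
Apart from a diagonal matrix of norm at most $C/n$, the matrix $\E(B\circ B')$ is constant on each of the four blocks. Computing the block sums, we conclude that with high probability
\[
\|B(z)\circ B(w)-\kappa(z,w)P-\tilde\kappa(z,w)\,\Xi P\,\Xi\|\to0 .
\]

For each $n$ fix a realization, so that this limit and admissibility hold. Pass to a subsequence along which the limits $C_1$ and $C_2$ in \eqref{EqKernels} exist. Let $M$ be this matrix in uniformly random order. Its spectrum is deterministic, so $C_0=0$ and $\tr B(z)=0$. Since $\tilde\kappa(z,z)=0$, Steps 2--4 of Section \ref{SecGlobal} show that $M$ has a Gaussian limit. The projections $P$ and $\Xi P\,\Xi$ are orthogonal, so $\kappa^k$ is replaced by $\kappa^k+\tilde\kappa^k$ in \eqref{EqHigh}. Each coefficient of $\Cov(\widehat{\mathfrak H}_t(z),\widehat{\mathfrak H}_t(w))$ is a polynomial in $v(t)$. The cubic term is $\frac23(\kappa^3+\tilde\kappa^3)v(t)^3$, whereas for any field of the form \eqref{EqGlobal} it is $\frac23\kappa^3v(t)^3$.
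\end{proof}

\end{document}
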